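# LIPSCHITZ STABILITY OF MULTIPLE SOLUTIONS WITHOUT SECOND ORDER GROWTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the second order growth assumption can be weakened in the stability theorem of Bonnans and Shapiro. For a compact set of nondegenerate optimal solutions, upper Lipschitz stability under all $C^{2,1}$ parameterizations is equivalent to a *mean descent* condition. This condition forces growth of order three, in general of no lower order, and it is not equivalent to any growth condition. It holds for all multiaffine cubic programs over products of polytopes and for some determinantal semidefinite programs. For $C^3$ data with strict complementarity it reduces to second order growth.

**Key words.** sensitivity analysis, nonisolated minima, growth conditions, nondegeneracy, multiaffine programming, semidefinite programming

**AMS subject classifications.** 90C31, 90C26, 90C22

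## 1. Introduction

Let $X=\mathbb R^m$, let $K$ be a closed convex set in a finite dimensional space $Y$, and let $\Omega\subset X$ be a closed ball. We study the set $\mathcal S(u)$ of globally optimal solutions of

$$\min f(x,u)\quad\text{s.t.}\quad x\in\Phi(u):=\{x\in\Omega: G(x,u)\in K\},\qquad (P_u)\tag{1.1}$$

where $f$ and $G$ are continuous and the finite dimensional parameter $u$ is close to $0$. For $u=0$ we drop the parameter, and we call $(P_u)$ a *parameterization* of the resulting problem $(P)$. We write $f_0$ for the optimal value of $(P)$, $S_0$ for its optimal set, and $d(x):=\operatorname{dist}(x,S_0)$. Throughout, $S_0$ is assumed to be nonempty and contained in the interior of $\Omega$. The ball serves only to keep the solutions bounded.

A parameterization is *stable with exponent* $\beta\in(0,1]$ if, for some constant $M$,

$$d(x)\le M\|u\|^\beta\quad\text{for all small } u \text{ and all } x\in\mathcal S(u).\tag{1.2}$$

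For $\beta=1$ we call it *Lipschitz stable*. Problem $(P)$ has *growth of order* $\kappa$ if, for some $c>0$,

$$f(x)\ge f_0+c\,d(x)^\kappa\quad\forall x\in\Phi.\tag{1.3}$$

By compactness it suffices to verify (1.3) near $S_0$.

Bonnans and Shapiro [3, Theorem 3.2] proved that, for $C^{1,1}$ data, second order growth and nondegeneracy of all points of $S_0$ imply Lipschitz stability. Their theorem extends results of Shapiro [12, 13] and Klatte [9]; see also [2, 8]. Several converses suggest that the growth assumption cannot be relaxed. Second order growth is equivalent to forms of Lipschitz stability under linear perturbations for convex functions [1] and at strict local minimizers [5]. Growth relative to the stationary set also follows, at a local minimizer, from metric subregularity of the subdifferential [6].

For nonconvex problems with multiple solutions the situation is different. The problem of minimizing $x_1x_2x_3$ over the unit cube has only third order growth. Nevertheless, it is Lipschitz stable under every smooth perturbation of its objective and constraints.

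Section 2 introduces the condition responsible for this and verifies it for two classes of problems. In section 3 we show that, under nondegeneracy, it is necessary and sufficient for stability of all $C^{2,1}$ parameterizations. Section 4 gives the limits of the improvement. Lipschitz stability of all $C^{2,\alpha}$ parameterizations, $0\le\alpha\le1$, forces growth of order $2+\alpha$, and this order is sharp. For $\alpha=1$ no growth condition characterizes stability. Section 5 shows that, for nondegenerate $C^3$ problems, an improvement over second order growth requires a failure of strict complementarity.

Here $C^{2,\alpha}$ means that the second derivatives, taken jointly in all variables, are locally $\alpha$-Hölder continuous, and $C^{2,0}:=C^2$. Following [3, Definition 2.1], a point $x_0\in S_0$ is *nondegenerate* if there are a neighborhood $\mathcal N$ of $G(x_0)$, a $C^1$ *coordinate mapping* $\Xi:\mathcal N\to\mathbb R^k$ vanishing at $G(x_0)$, and a set $C\subset\mathbb R^k$ such that

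$$K\cap\mathcal N=\Xi^{-1}(C),\qquad D(\Xi\circ G)(x_0)X=\mathbb R^k.\tag{1.4}$$

This covers linear independence of the active gradients in nonlinear programming and the usual nondegeneracy condition in semidefinite programming, in both cases with analytic $\Xi$ [3, Examples 3 and 4].

## 2. Mean descent

A growth condition compares a feasible point with one better point. We compare it instead with an average over several feasible points.

**DEFINITION 2.1.** *Let $q\ge1$. Problem $(P)$ satisfies the* mean descent condition *$(\mathrm D_q)$ if there is $c>0$ with the following property. For every $x\in\Phi\setminus S_0$ there is a random vector $h$, taking finitely many values, such that $x+h\in\Phi$ and*

$$f(x)-\mathbb E f(x+h)>c\,d(x)^q\left(\|\mathbb Eh\|+\mathbb E\|h\|^2\right).\tag{2.1}$$

The deterministic step $h=p-x$, where $p$ is a nearest point of $S_0$, shows that growth of order $q+1$ implies $(\mathrm D_q)$. The same step shows that (2.1) needs to be checked only for small $d(x)$. The advantage of a random step is that it can have mean zero.

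*Example* 1. Let $f(x)=x_1x_2x_3$ and $\Phi=\{x\ge0: x_1+x_2+x_3\le1\}$. Then $d(x)=\min_i x_i$, and the points $(t,t,t)$ exclude growth of any order less than three. Suppose that $x_1\ge x_2\ge x_3>0$, and take $h=\pm x_3(0,1,-1)$ with equal probabilities. Then

$$\mathbb Eh=0,\qquad \mathbb E\|h\|^2=2x_3^2,\qquad f(x)-\mathbb Ef(x+h)=x_1x_3^2\ge x_3^3.$$

Hence $(\mathrm D_1)$ holds.

Quadratic programs over polytopes always have second order growth [10]. The next result is a counterpart for multiaffine programs. Its proof uses steps of a type familiar from dependent rounding [7].

**THEOREM 2.2.** *Suppose that $\Phi=\Phi_1\times\cdots\times\Phi_s$ is a product of polytopes, and that $f$ is a polynomial of degree at most $N$, $N\ge3$, which is affine in each of the $s$ blocks of variables. Then $(\mathrm D_{N-2})$ holds.*

*Proof.* Let $\Delta$ be the product of the simplices of weights on the vertices of $\Phi_1,\dots,\Phi_s$, and let $J$ be the total number of weights. Let $\pi$ be the natural linear map taking $\Delta$ onto $\Phi$, and put $F:=f\circ\pi$. Fix $\eta>0$ with $2J\eta\|\pi\|<1$.

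Consider $x=\pi\lambda\notin S_0$, with $\lambda\in\Delta$ and $d(x)$ small, and put $\theta:=\eta d(x)<1/J$. Let $\mathcal F$ be the face of $\Delta$ obtained by setting to zero those weights that are less than $\theta$ at $\lambda$. Each block has a weight of at least $\theta$. Moving the small weights onto it gives $\lambda'\in\mathcal F$ with $\|\lambda-\lambda'\|\le2J\theta$. Thus $\|x-\pi\lambda'\|<d(x)$, and consequently

$$0<F(\lambda')-f_0=O(d(x)).$$

For small $d(x)$, the number $F(\lambda')$ is therefore not among the finitely many values of $F$ at the vertices of $\Delta$. Hence $F$ is not constant on $\mathcal F$.

Parameterize the affine hull of $\mathcal F$ by the edge directions at one of its vertices. Each such direction is a difference of two coordinate vectors in one block. In these coordinates $F$ has some degree $l$, $1\le l\le N$. Choose a monomial of degree $l$ with nonzero coefficient. Its directions $w_1,\dots,w_l$ belong to different blocks, and $\partial_{w_1}\cdots\partial_{w_l}F$ is a nonzero constant on $\mathcal F$. There are finitely many possible choices of faces and directions. Thus there is $\gamma>0$, independent of $x$, such that for small $d(x)$

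$$a:=\partial_{w_1}\cdots\partial_{w_l}F(\lambda)\quad\text{satisfies}\quad|a|\ge\gamma.$$

Let $\sigma$ be uniformly distributed on the vectors in $\{-1,1\}^l$ with $\sigma_1\cdots\sigma_l=-\operatorname{sign}a$, and put $h:=\theta\pi\sum_i\sigma_iw_i$. Only weights of at least $\theta$ are changed, so $x+h\in\Phi$. The function $F(\lambda+\theta\sum_i\sigma_iw_i)$ is affine in each $\sigma_i$, and the product of the $\sigma_i$ over any nonempty proper subset of indices has mean zero. It follows that

$$f(x)-\mathbb Ef(x+h)=|a|\theta^l.$$

The quantity $\|\mathbb Eh\|+\mathbb E\|h\|^2$ is $O(\theta)$ if $l=1$. It is $O(\theta^2)$ if $l\ge2$, because then $\mathbb Eh=0$. In both cases (2.1) follows with $q=N-2$. □

*Example* 2. Let $X$ be the space of symmetric $p\times p$ matrices with the Frobenius norm, and let $3\le N\le p$. Let $f(x)$ be the sum of the principal $N\times N$ minors of $x$, so that $f=\det$ when $N=p$. Consider the constraints

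$$x\succeq0,\qquad 1-\operatorname{tr}x\ge0.\tag{2.2}$$

Every feasible $x_0$ is nondegenerate. Indeed, if the columns of $E$ form a basis of $\operatorname{Ker}x_0$, then $h\mapsto E^ThE$ is onto. If the trace constraint is active, then $h=x_0$ satisfies $E^ThE=0$ and $\operatorname{tr}h=1$.

The function $f$ is the $N$th elementary symmetric function of the eigenvalues $\lambda_1\ge\dots\ge\lambda_p$ of $x$. Thus $S_0$ consists of the feasible matrices of rank less than $N$, and $\lambda_N\le d(x)\le\sqrt p\,\lambda_N$. The matrices $tI$ exclude growth of any order less than $N$.

Let $e_1,\dots,e_p$ be corresponding orthonormal eigenvectors, and take

$$h=\pm\lambda_N\left(e_{N-1}e_{N-1}^T-e_Ne_N^T\right)$$

with equal probabilities. Then $x+h$ is feasible, $\mathbb Eh=0$, and $\|h\|^2=2\lambda_N^2$. The coefficient of $\lambda_{N-1}\lambda_N$ in $f$ is at least $\lambda_1\cdots\lambda_{N-2}$, so $f(x)-\mathbb Ef(x+h)\ge\lambda_N^N$. Hence $(\mathrm D_{N-2})$ holds.

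## 3. Stability analysis

We begin with a fixed feasible set. The following estimate takes the place of [13, Lemma 2.1]. Approximate solutions are handled by adding a squared distance, as in the smooth variational principle [4].

**PROPOSITION 3.1.** *Suppose that $(\mathrm D_q)$ holds with constant $c$. Let $g$ be a function whose gradient on $\Omega$ is bounded by $L$ and Lipschitz continuous with constant $L$. If $\bar x$ is an $\varepsilon$-optimal solution of $\min_\Phi(f+g)$, then*

$$d(\bar x)\le(L/c)^{1/q}+M\varepsilon^{1/(q+2)},\tag{3.1}$$

*where $M$ depends only on $c$, $q$, and $\Omega$.*

*Proof.* Let $\varepsilon=0$. For every random $h$ with $\bar x+h\in\Phi$,

$$f(\bar x)-\mathbb Ef(\bar x+h)\le\mathbb Eg(\bar x+h)-g(\bar x)\le L\left(\|\mathbb Eh\|+\mathbb E\|h\|^2\right).$$

Comparison with (2.1) gives $c\,d(\bar x)^q\le L$.

For $\varepsilon>0$, put $t:=\varepsilon^{q/(q+2)}$ and let $y$ minimize $f+g+t\|\cdot-\bar x\|^2$ over $\Phi$. Then $\|y-\bar x\|\le(\varepsilon/t)^{1/2}=\varepsilon^{1/(q+2)}$. By the first case, $c\,d(y)^q\le L+2t\max\{1,\operatorname{diam}\Omega\}$. These two bounds imply (3.1). □

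**COROLLARY 3.2.** *Condition $(\mathrm D_q)$ implies growth of order $q+2$. If $S_0$ is convex, then $(\mathrm D_q)$ is equivalent to growth of order $q+1$.*

*Proof.* For the first assertion, apply (3.1) with $g=0$ and $\varepsilon=f(\bar x)-f_0$.

Now let $S_0$ be convex and assume $(\mathrm D_q)$. For $x\in\Phi\setminus S_0$, let $p$ be its projection onto $S_0$, and put $e:=(x-p)/d(x)$ and $t:=c\,(d(x)/2)^q$. Let $y$ minimize $f(z)-t\,e\cdot(z-p)$ over $z\in\Phi$. Convexity and (3.1) give $e\cdot(y-p)\le d(y)\le d(x)/2$. Hence $f(x)-t\,d(x)\ge f_0-t\,d(x)/2$, which is growth of order $q+1$. The converse was noted after Definition 2.1. □

Perturbed constraints are treated by the change of variables of [3, Theorem 2.2]. We need to keep track of second derivatives.

**LEMMA 3.3.** *Let $0<\alpha\le1$. Suppose that the parameterization is $C^{2,\alpha}$ and that every point of $S_0$ is nondegenerate with a $C^{2,\alpha}$ coordinate mapping. Then $\mathcal S(u)\ne\emptyset$ for small $u$. Moreover, let $u_n\to0$ and $x_n\in\mathcal S(u_n)$. Along a subsequence there are $x_0\in S_0$, a ball $\mathcal X$ centered at $x_0$, functions $g_n$, and minimizers $y_n\to x_0$ of $f+g_n$ over $\Phi\cap\mathcal X$, such that*

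$$\|x_n-y_n\|+\sup_{\mathcal X}\|\nabla g_n\|=O(\|u_n\|),\qquad\sup_{\mathcal X}\|\nabla^2g_n\|=O(\|u_n\|^\alpha).\tag{3.2}$$

*Proof.* For $x_0\in S_0$, choose a linear map $A$ such that

$$\Theta(x,u):=\big(\Xi(G(x,u)),\,A(x-x_0)\big)\tag{3.3}$$

has a nonsingular $x$-derivative at $(x_0,0)$. By the implicit function theorem, the equation $\Theta(x,u)=\Theta(y,0)$ can be solved locally either for $x=R(y,u)$ or for $y=R'(x,u)$. Both mappings are $C^{2,\alpha}$ and reduce to the identity for $u=0$. By (1.4), $R(y,u)\in\Phi(u)$ iff $y\in\Phi$.

In particular $R(x_0,u)\in\Phi(u)$. Hence $\mathcal S(u)$ is nonempty, and every limit point of $\{x_n\}$ lies in $S_0$. Take such a limit point as $x_0$, pass to a subsequence converging to it, and set

$$y_n:=R'(x_n,u_n),\qquad g_n(y):=f(R(y,u_n),u_n)-f(y).$$

Since $f(R(y,u),u)$ is $C^{2,\alpha}$ and equals $f(y)$ for $u=0$, (3.2) follows. □

Our characterization involves the test family

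$$\min_{x\in\Phi}\ f(x)+v\cdot x+t\|x\|^2,\qquad u=(v,t)\in\mathbb R^{m+1}.\tag{3.4}$$

**THEOREM 3.4.** *Suppose that $f(x)$ and $G(x)$ are $C^{2,1}$ and that every point of $S_0$ is nondegenerate with a $C^{2,1}$ coordinate mapping. For $q\ge1$ the following are equivalent:*

(i) *every $C^{2,1}$ parameterization of $(P)$ is stable with exponent $1/q$;*

(ii) *the parameterization* (3.4) *is stable with exponent $1/q$;*

(iii) *condition $(\mathrm D_q)$ holds.*

*Proof.* Clearly (i) implies (ii).

Assume (ii), and suppose that, for a given $c>0$, no $h$ satisfies (2.1) at some $x\in\Phi\setminus S_0$. Put $\tau:=c\,d(x)^q$. Then the convex hull of

$$\left\{\big(y-x,\ f(y)-f(x)+\tau\|y-x\|^2\big): y\in\Phi\right\}$$

is disjoint from the open convex cone $\{(z,s): s<-\tau\|z\|\}$. Hence some nonzero linear functional is nonnegative on the first set and nonpositive on the cone. The latter property allows us to normalize it as $v\cdot z+s$ with $\|v\|\le\tau$. Thus

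$$f(y)+v\cdot(y-x)+\tau\|y-x\|^2\ge f(x)\quad\forall y\in\Phi.$$

So $x$ solves (3.4) for the parameter $(v-2\tau x,\tau)$, whose norm is $O(\tau)$ uniformly in $x\in\Omega$. For small $c$, (ii) yields $d(x)^q\le M'c\,d(x)^q$, with $M'$ independent of $c$ and $x$. This is impossible when $c<1/M'$, which proves (iii).

Assume (iii), and let $u_n\to0$ and $x_n\in\mathcal S(u_n)$. To prove (i), it is enough to find a subsequence with $d(x_n)=O(\|u_n\|^{1/q})$. Apply Lemma 3.3 with $\alpha=1$. Let $L_n=O(\|u_n\|)$ bound both derivatives in (3.2), and put $v_n:=\nabla g_n(y_n)$. Choose $r\in(0,1]$ such that, for large $n$, the ball of radius $r$ about $y_n$ lies in $\mathcal X$ and contains $x_0$. We claim that

$$f(y)-f(y_n)+v_n\cdot(y-y_n)\ge-\frac{2L_n}{r}\|y-y_n\|^2\quad\forall y\in\Phi.\tag{3.5}$$

For $\|y-y_n\|\le r$, this follows from the optimality of $y_n$ and Taylor's formula for $g_n$. For $\|y-y_n\|>r$, note that

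$$f(y_n)-f_0\le g_n(x_0)-g_n(y_n)\le L_nr.$$

The left side of (3.5) is therefore at least $-L_n(r+\|y-y_n\|)$, and the claim follows.

By (3.5), $y_n$ minimizes over $\Phi$ the sum of $f$ and a quadratic polynomial with coefficients $O(\|u_n\|)$. Proposition 3.1 gives $d(y_n)=O(\|u_n\|^{1/q})$, and (3.2) transfers this estimate to $x_n$. □

Consequently, the problems of Example 2 are stable with exponent $1/(N-2)$ under all $C^{2,1}$ parameterizations. So are the problems of Theorem 2.2 when the constraints are as in Theorem 3.4, for instance the usual description of a box or a product of simplices. The perturbation need not preserve multiaffinity. For $N=3$ we obtain Lipschitz stability.

For $N\ge4$ no larger exponent is possible in general, by Corollary 3.2 applied to Example 2 or to $x_1\cdots x_N$ on $[0,1]^N$. Thus, under the assumptions of Theorem 3.4, a problem whose least growth order is $N\ge3$ always admits the exponent $1/(N-1)$ and never admits one above $1/(N-2)$. The latter value is attained.

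The quadratic term in (3.4) cannot be omitted. Indeed, a minimizer of $x_1x_2x_3x_4+v\cdot x$ over $[0,1]^4$ is the mean of a random vertex with independent coordinates. By multiaffinity, every value of that random vertex is a minimizer. For small $v$ the vertex $(1,1,1,1)$ is not a minimizer, so all minimizers lie in $S_0$. Yet $(\mathrm D_1)$ fails.

## 4. Limits of growth conditions

We next determine how the necessary growth order depends on the smoothness of the parameterization. Both results of this section use the following construction.

*Example* 3. Let $0<\alpha\le1$, let $j$ be a positive integer, and put $k:=2j/\alpha$. If $\alpha$ is rational, choose $j$ so that $k$ is an even integer. Otherwise take $j=2$. For $\gamma>0$ consider

$$f_\gamma(a,b,w,t):=\gamma\,ab\,t^{2j}+(a+b-|t|^k)^2+(w-t^ja)^2\tag{4.1}$$

on the box $\Phi=[0,1]^3\times[0,\frac12]$, described by its eight bounds. This function is $C^3$, and it is a polynomial if $\alpha$ is rational. Write $\rho:=a+b-t^k$ and $\omega:=w-t^ja$. The optimal value is zero, and $S_0=\{ab=\rho=\omega=0\}\cap\Phi$. Comparing a feasible point with the two points of $S_0$ that have the same $t$, we get

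$$\min\{a,b\}\le d(a,b,w,t)=O\big(\min\{a,b\}+|\rho|+|\omega|\big).\tag{4.2}$$

**THEOREM 4.1.** *Let $0\le\alpha\le1$.*

(i) *Suppose that $\min_{x\in\Phi}\{f(x)+g(x,u)\}$ is Lipschitz stable for every $C^{2,\alpha}$ function $g$ on $X\times\mathbb R$ with $g(\cdot,0)=0$. Then $(P)$ has growth of order $2+\alpha$.*

(ii) *If $\alpha>0$, then every $C^{2,\alpha}$ parameterization of the problem of Example* 3 *with $\gamma=2$ is Lipschitz stable. That problem has no growth of order less than $2+\alpha$.*

*Proof.* (i) Suppose that growth of order $2+\alpha$ fails. Then there are $x_n\in\Phi\setminus S_0$ such that, with $d_n:=d(x_n)$,

$$f(x_n)=f_0+\theta_n^2d_n^{2+\alpha},\qquad0<\theta_n\to0.$$

By compactness $d_n\to0$. Passing to a subsequence, we may assume that $d_n\le1$, $\theta_n\le8^{-n}$, and $d_{n+1}\le\theta_nd_n$.

Choose a $C^\infty$ function $\chi$ on $X\times\mathbb R$, supported in the ball of radius $1/2$ about the origin, with $\chi(\cdot,0)=0$ and $\chi(0,s)=s$ for $0\le s\le1/4$. Define

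$$g(x,u):=-\sum_{n\ge1}\theta_nd_n^{2+\alpha}\,\chi\!\left(\frac{x-x_n}{d_n},\frac u{d_n}\right).$$

The $n$th term has $C^{2,\alpha}$ norm $O(\theta_n)$, so $g$ is $C^{2,\alpha}$. On the support of that term, $d_n/2\le d(x)\le3d_n/2$ and $|u|\le d_n/2$. In particular the supports are disjoint.

For $u_n:=2\theta_nd_n$ we have $f(x_n)+g(x_n,u_n)=f_0-\theta_n^2d_n^{2+\alpha}<f_0$. Hence, for every $x\in\mathcal S(u_n)$, the point $(x,u_n)$ lies in the support of some term. The index of that term is at most $n$, since $u_n>d_{n+1}/2$. Therefore $d(x)\ge d_n/2=u_n/(4\theta_n)$, contradicting Lipschitz stability.

(ii) At the points with $a=b=t^k/2$ and $w=t^ja$, we have $f_2=t^{k(2+\alpha)}/2$ and $d\ge t^k/2$. This proves the assertion about growth.

For stability, apply Lemma 3.3, and write $y_n=(a,b,w,t)$ and $\varepsilon=\|u_n\|$. It suffices to show that $d(y_n)=O(\varepsilon)$. For large $n$ the upper bounds on $a,b,w$ are inactive. By first order optimality, each of

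$$\partial_af_2=2bt^{2j}+2\rho-2t^j\omega,\qquad\partial_bf_2=2at^{2j}+2\rho,\qquad\partial_wf_2=2\omega$$

is at least $-O(\varepsilon)$, and is $O(\varepsilon)$ in absolute value if the corresponding variable is positive. Since $\omega\le0$ when $w=0$, we always have $|\omega|=O(\varepsilon)$.

Suppose that $b=0$. Then $\partial_af_2=2\rho+O(\varepsilon)$, and $\rho\le0$ if also $a=0$. Thus $|\rho|=O(\varepsilon)$. The case $a=0$ is treated in the same way, using $\partial_bf_2$.

Suppose finally that $a,b>0$. The second derivative of $f_2$ in the direction $(1,-1,0,0)$ equals $-2t^{2j}$. Second order optimality and (3.2) give $t^{2j}=O(\varepsilon^\alpha)$, that is, $t^k=O(\varepsilon)$. The condition on $\partial_bf_2$ gives $\rho\le O(\varepsilon)$, so $a+b=O(\varepsilon)$.

In all cases (4.2) yields $d(y_n)=O(\varepsilon)$. □

The case $\alpha=0$ shows that second order growth is necessary if all $C^{1,1}$ parameterizations are admitted, as they are in [3]. At the other end, the family (3.4) is polynomial. By Theorem 3.4 and Corollary 3.2, restricting the perturbations from $C^{2,1}$ to analytic or polynomial ones therefore brings no further gain.

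One might still hope to characterize stability by an inequality $f\ge f_0+c\,\varphi$, where the function $\varphi$ depends on the constraints and on the shape of $S_0$. The next result rules this out.

**THEOREM 4.2.** *There are two polynomials on a box in $\mathbb R^4$, both with minimum zero and each at most four times the other, such that one satisfies $(\mathrm D_1)$ and the other does not.*

*Proof.* Take $\alpha=j=1$ and $k=2$ in Example 3. Then $f_{1/2}\le f_2\le4f_{1/2}$ on $\Phi$, and $f_2$ satisfies $(\mathrm D_1)$ by Theorems 4.1 and 3.4. For small $s>0$ consider

$$\psi_s:=\tfrac12abt^2+(a+b-t^2)^2+(w-ta+s^3)^2+s^4a+s^3(t-s)^2.$$

The difference $\psi_s-f_{1/2}$ is a quadratic polynomial with coefficients $O(s^3)$. If $f_{1/2}$ satisfied $(\mathrm D_1)$, then by Proposition 3.1 the minimizers of $\psi_s$ over $\Phi$ would lie within $O(s^3)$ of $S_0$.

Substituting $(a,b,w,t)=(s^2A,s^2B,s^3W,sT)$, we obtain

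$$s^{-6}\psi_s=\tfrac12ABT^2+s^{-2}(A+B-T^2)^2+(W-TA+1)^2+A+s^{-1}(T-1)^2.$$

All five terms are nonnegative, and their sum at $(A,B,W,T)=(\frac12,\frac12,0,1)$ is $7/8$. The rescaled minimizers are therefore bounded. Each of their limit points as $s\downarrow0$ satisfies $T=1$, $A+B=1$, and $A,B,W\ge0$, and hence

$$\tfrac78\ge\tfrac12A(1-A)+(1-A)^2+A=1-\tfrac12A(1-A).$$

This forces $A=B=1/2$. By (4.2), the minimizers are at distance at least $(\frac12+o(1))s^2$ from $S_0$, a contradiction. □

Note that $4f_{1/2}\ge f_2$. Raising the objective outside its optimal set can thus destroy Lipschitz stability.

## 5. Strict complementarity

Each of Examples 1–3 has an optimal solution at which active constraints have zero multipliers. For $C^3$ data this is unavoidable.

We say that *strict complementarity* holds at a nondegenerate point $x_0\in S_0$ if the set $C$ in (1.4) is a closed cone and, for some $\mu\in\mathbb R^k$,

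$$\nabla f(x_0)=D(\Xi\circ G)(x_0)^T\mu,\qquad\mu\cdot z>0\quad\forall z\in C\setminus\{0\}.\tag{5.1}$$

In nonlinear and semidefinite programming this is the usual notion.

**LEMMA 5.1.** *Let $\varphi$ be $C^3$ near $0\in\mathbb R^l$, with zero set $Z\ni0$. Suppose that $\varphi\ge c\operatorname{dist}(\cdot,Z)^3$ near $0$, where $c>0$. Then $\varphi\ge c'\operatorname{dist}(\cdot,Z)^2$ near $0$ for some $c'>0$.*

*Proof.* We start with the standard Lyapunov–Schmidt reduction. Use orthogonal coordinates $(s,r)$, where $s$ ranges over $\operatorname{Ker}\nabla^2\varphi(0)$. Locally the equation $\nabla_r\varphi(s,r)=0$ has a $C^2$ solution $r(s)$ with $r(0)=0$, and

$$\varphi(s,r)\ge\psi(s)+c'\|r-r(s)\|^2,\qquad\psi(s):=\varphi(s,r(s)).\tag{5.2}$$

It suffices to prove that $\psi$ vanishes near $0$.

Since $\nabla\psi(s)=\nabla_s\varphi(s,r(s))$, the function $\psi$ is $C^3$ and $\nabla^2\psi(0)=0$. Nonnegativity then gives $D^3\psi(0)=0$. Hence $\nabla^2\psi$ is Lipschitz continuous near $0$ with constant $c/8$.

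Let $H(s)$ be the operator norm of $\nabla^2\psi(s)$, and let $\delta(s)$ be the distance from $s$ to the zero set of $\psi$. By (5.2), the points of $Z$ near $0$ project into that zero set. The hypothesis and Taylor's formula at a nearest zero, where $\nabla\psi$ vanishes, give

$$c\,\delta^3\le\psi\le\tfrac12\left(H+\tfrac c8\delta\right)\delta^2.$$

It follows that $\delta\le H/c$, and therefore

$$0\le\psi\le H^3/c^2\quad\text{near }0.\tag{5.3}$$

Suppose that $H_0:=H(s)>0$ for some sufficiently small $s$. Put $\ell:=4H_0/c\le\|s\|/2$, and choose a unit vector $e$ with $|e^T\nabla^2\psi(s)e|=H_0$. On the segment $[s-\ell e,s+\ell e]$ we have $|e^T\nabla^2\psi\,e|\ge H_0/2$ and $H\le3H_0/2$. Together with (5.3), this gives

$$\frac{8H_0^3}{c^2}=\frac{H_0\ell^2}{2}\le|\psi(s+\ell e)+\psi(s-\ell e)-2\psi(s)|\le\frac{27H_0^3}{4c^2},$$

a contradiction. Thus $H$, and with it $\psi$, vanishes near $0$. □

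**THEOREM 5.2.** *Suppose that $f(x)$ and $G(x)$ are $C^3$, and that every point of $S_0$ is nondegenerate with a $C^3$ coordinate mapping and satisfies strict complementarity. Then all $C^{2,1}$ parameterizations of $(P)$ are Lipschitz stable iff $(P)$ has second order growth.*

*Proof.* By Theorem 3.4 and Corollary 3.2, it remains to show that third order growth implies second order growth. By compactness we may work near one point $x_0\in S_0$.

Use the coordinates $(z',z'')=\Theta(x,0)$ of (3.3), which change distances by bounded factors. The constraint becomes $z'\in C$, and $f-f_0$ becomes a $C^3$ function $F$ with $\nabla_{z'}F(0)=\mu$. By (5.1), there is $c_1>0$ such that, at feasible points near $0$,

$$F(z',z'')\ge F(0,z'')+c_1\|z'\|.\tag{5.4}$$

Since $F(0,\cdot)\ge0$, the optimal set is locally $\{0\}\times Z$, where $Z$ is the zero set of $F(0,\cdot)$. Lemma 5.1 therefore applies to $F(0,\cdot)$. Its conclusion and (5.4) give second order growth. □

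*Example* 4. The class $C^3$ in Theorem 5.2 cannot be replaced by $C^{2,1}$. Consider the $C^{2,1}$ function $f(x)=|x|^3\sin^2(\pi\log_2|x|)$, with $f(0)=0$, on $\Omega=[-\sqrt2,\sqrt2]$ and with no other constraints. Here $S_0=\{0,\pm1,\pm\frac12,\pm\frac14,\dots\}$, and $f(x)$ is comparable to $|x|\,d(x)^2$. Second order growth therefore fails.

For $|x|>1$, the deterministic step to $S_0$ gives (2.1) with $q=1$. For $x$ between consecutive points $a<b$ of $S_0$, let $x+h$ take the values $a$ and $b$, with $\mathbb Eh=0$. Then $\mathbb Eh^2=(x-a)(b-x)=O(|x|\,d(x))$. Hence $(\mathrm D_1)$ holds.

Rebjock and Boumal [11] proved that, for unconstrained $C^2$ functions, second order growth is equivalent to the Morse–Bott property. By Lemma 5.1, third order growth joins these equivalent conditions for $C^3$ functions.

When $q=1$ and second order growth holds, statement (i) of Theorem 3.4 follows from [3]. To our knowledge, the characterization itself, the stable classes of section 2, and the sharp bounds of section 4 for $\alpha>0$ are new. These results concern global solutions and do not extend to stationary points. In Example 1, the perturbation $-u(x_1+x_2+x_3)$ creates the stationary point $\sqrt u\,(1,1,1)$.

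## REFERENCES

[1] F.J. Aragón Artacho and M.H. Geoffroy, *Characterization of metric regularity of subdifferentials*, J. Convex Anal., 15 (2008), pp. 365–380.

[2] J.F. Bonnans and A.D. Ioffe, *Second-order sufficiency and quadratic growth for nonisolated minima*, Math. Oper. Res., 20 (1995), pp. 801–817.

[3] J.F. Bonnans and A. Shapiro, *Nondegeneracy and quantitative stability of parameterized optimization problems with multiple solutions*, SIAM J. Optim., 8 (1998), pp. 940–946.

[4] J.M. Borwein and D. Preiss, *A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions*, Trans. Amer. Math. Soc., 303 (1987), pp. 517–527.

[5] A. Domínguez Corella and T.M. Lê, *On the growth of nonconvex functionals at strict local minimizers*, arXiv:2409.01833, 2024.

[6] D. Drusvyatskiy, B.S. Mordukhovich, and T.T.A. Nghia, *Second-order growth, tilt stability, and metric regularity of the subdifferential*, J. Convex Anal., 21 (2014), pp. 1165–1192.

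[7] R. Gandhi, S. Khuller, S. Parthasarathy, and A. Srinivasan, *Dependent rounding and its applications to approximation algorithms*, J. ACM, 53 (2006), pp. 324–360.

[8] H. Gfrerer and D. Klatte, *Lipschitz and Hölder stability of optimization problems and generalized equations*, Math. Program., 158 (2016), pp. 35–75.

[9] D. Klatte, *On quantitative stability for non-isolated minima*, Control Cybernet., 23 (1994), pp. 183–200.

[10] Z.-Q. Luo and J.F. Sturm, *Error bounds for quadratic systems*, in High Performance Optimization, Kluwer, Dordrecht, 2000, pp. 383–404.

[11] Q. Rebjock and N. Boumal, *Fast convergence to non-isolated minima: Four equivalent conditions for $C^2$ functions*, arXiv:2303.00096, 2023.

[12] A. Shapiro, *Perturbation theory of nonlinear programs when the set of optimal solutions is not a singleton*, Appl. Math. Optim., 18 (1988), pp. 215–229.

[13] A. Shapiro, *Perturbation analysis of optimization problems in Banach spaces*, Numer. Funct. Anal. Optim., 13 (1992), pp. 97–116.
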